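# Finite convergence for monotone generalized variational inequalities without weak sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study maximally monotone set-valued variational inequalities under a linear error bound for a restricted gap function, a condition strictly weaker than weak sharpness. In a Hilbert space, we prove that this bound holds exactly when the underlying operator is affine and skew near a relative interior solution, provided such a solution exists. In finite dimensions, it follows that an extrapolation of the iterates of any algorithm with vanishing residuals is an exact solution after finitely many steps, if the solution is unique or the iterates converge to a relative interior solution. For an arbitrary nonempty solution set in $\mathbb R^n$, we give a finitely convergent method that uses inexact resolvents, exact real arithmetic and a bound on the norm of one solution. For deterministic resolvent methods, neither the linear growth of the gap function nor the finiteness of the dimension can be dropped.

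**Keywords** Generalized variational inequalities · Weak sharp solutions · Gap function · Error bounds · Skew operators · Extrapolation · Finite convergence

**Mathematics Subject Classification** 49J40 · 47H05 · 90C33 · 65K15 · 90C60

## 1 Introduction

Rockafellar [17] proved that the proximal point method terminates when zero is interior to the value of the operator at a solution. Burke and Ferris [8] treated non-unique minimizers through weak sharp minima, and Marcotte and Zhu [13] carried this notion over to variational inequalities. For a continuous pseudomonotone$^+$ map on a compact set, they showed that weak sharpness is equivalent to a linear error bound for the dual gap function. Their finite convergence theorem was refined in [2, 14, 21, 23], and Xiong and Li [22] treated set-valued maps in $\mathbb R^n$. Al-Homidan, Ansari and Burachik [1, Theorems 2 and 3] proved the following in a Hilbert space: if a set-valued map is monotone and the solution set is closed, convex and weak sharp, then every feasible sequence with vanishing residuals eventually lies in the solution set. They also showed that weak sharpness implies the error bound, and left the converse open [1, Remark 6].

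The error bound is the more common property. It holds for every matrix game, whereas weak sharpness already fails for a rotation of the plane. In the latter problem the iterates need not terminate, so no condition that forces their termination, including augmented weak sharpness [20], can apply. For such problems, gap error bounds have been used to obtain linear rates [4]. Extrapolation is known to terminate when the operator is assumed to be affine [12, Theorem 8.1], and the ellipsoid method with resolvent cuts gives approximate solutions in general [18].

We show that the error bound suffices for finding an *exact* solution in finite dimensions, with no assumption of polyhedrality, smoothness or paramonotonicity. In fact, we only need a restricted gap function to grow linearly with the distance to the affine hull of the solution set. For maximally monotone problems satisfying this condition, we prove the following.

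1. Near a relative interior solution, the operator coincides with an affine relation determined by a bounded skew map $K$ (Theorem 1). For a unique solution, weak sharpness is the case $K=0$. This answers the question in [1, Remark 6] for unique solutions, when the feasible set is bounded or the space is finite dimensional (Corollary 1).
2. Let an arbitrary algorithm produce iterates $x_k$ with residuals $w_k\to0$. If the solution is unique, or the iterates converge strongly to a relative interior solution, then $x_k-Kw_k$ is a solution for all large $k$ (Theorem 2). In finite dimensions, an exact solution can be computed from the pairs $(x_k,w_k)$ without knowing $K$ (Theorem 3).
3. In $\mathbb R^n$, the restriction on the limit can be removed. Given a bound on the norm of one solution, a method based on inexact resolvents converges finitely in exact real arithmetic. If the error bound holds for the distance to the solution set itself, the method needs $O(n^3)$ resolvent evaluations times the logarithm of a condition number (Theorem 4).

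The paper is organized as follows. Section 2 contains the formulation and preliminary results. Section 3 proves the structure theorem, and Sect. 4 compares our hypothesis with weak sharpness. Section 5 contains the finite convergence theorems, together with lower bounds showing that linear growth and finite dimension are both needed by deterministic resolvent methods. The non-monotone setting of [1, Theorem 4] is not considered here.

## 2 Formulations and preliminary results

Let $H$ be a real Hilbert space with closed unit ball $B$, and put $B[x,r]=x+rB$. Let $C\subset H$ be nonempty, closed and convex, with tangent cone $T_C$ and normal cone $N_C$. We write $P_X$ for the projection onto a closed convex set $X$, and $G(\cdot)$ for the graph of a map. Given a monotone map $F:H\rightrightarrows H$, the *generalized variational inequality problem* (GVIP) asks for $\bar x\in C$ and $\bar u\in F(\bar x)$ such that

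$$\langle \bar u,y-\bar x\rangle\ge0\quad\text{for all } y\in C. \tag{1}$$

Put $\Phi:=F+N_C$, so that the set of solutions $\bar x$ is $S=\Phi^{-1}(0)$. **We assume throughout that $\Phi$ is maximally monotone and that $S\neq\emptyset$** (but see Remark 3). Then $S$ is closed and convex. The resolvent $J:=(I+\Phi)^{-1}$ is single-valued and defined on $H$, and both $J$ and $I-J$ are nonexpansive [6]. For each $z\in H$, the only pair $(x,w)\in G(\Phi)$ with $x+w=z$ is $(Jz,z-Jz)$.

We denote by $A$ the closed affine hull of $S$, and set
$$L:=A-A,\qquad M:=L^\perp .$$
A point $\bar x\in S$ *has depth* $r>0$ if $A\cap B[\bar x,r]\subset S$. The points that have some depth form the relative interior $\operatorname{ri}S$. This set is dense in $S$ in finite dimensions, and it equals $S$ if $S$ is a singleton. A linear map $K:M\to M$ is *skew* if $\langle Kv,v\rangle=0$ for all $v\in M$. For a bounded skew map, $I+K$ is invertible and $\|(I+K)v\|^2=\|v\|^2+\|Kv\|^2$.

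**Definition 1** ([1, Definition 5]) The set $S$ is *weak sharp* with parameter $\alpha>0$ if
$$\alpha B\subset F(s)+\big(T_C(s)\cap N_S(s)\big)^\circ\quad\text{for all } s\in S. \tag{2}$$

The condition imposed on an algorithm in [1] is that $P_{T_C(x_k)}(-u_k)\to0$ for some $u_k\in F(x_k)$. By Moreau's decomposition, $-P_{T_C(x)}(-u)$ is the element of least norm in $u+N_C(x)$. Hence that condition is equivalent to the existence of *residuals* $w_k$ with
$$w_k\in\Phi(x_k),\qquad w_k\to0. \tag{3}$$

For $\rho\in(0,\infty]$ and $x\in C$, define
$$h_\rho(x):=\sup\{\langle u,x-y\rangle: y\in C,\ \|y\|\le\rho,\ u\in F(y)\}. \tag{4}$$
Then $h:=h_\infty$ is the gap function used in [1]. (There it is also set to $+\infty$ where $F$ has empty values, which makes no difference if $F$ has nonempty values on $C$.) For finite $\rho$, it is the restricted gap function of Nesterov [16]. Each $h_\rho$ is convex, and $h_\rho\le0$ on $S$ by monotonicity. The *global error bound* is the condition that, for some $\alpha>0$,
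$$h(x)\ge\alpha\, d(x,S)\quad\text{for all } x\in C. \tag{5}$$

**Definition 2** GVIP satisfies the *affine error bound* if there are $\alpha,\rho\in(0,\infty)$ such that
$$h_\rho(x)\ge\alpha\, d(x,A)\quad\text{for all } x\in C. \tag{6}$$

We shall also need the shallow cut estimate from the ellipsoid method [10, Chap. 3]. We include a proof to fix the constants.

**Lemma 1** *Let $E=c+QB\subset\mathbb R^n$ with $Q$ invertible, let $z=c+Q\xi$ with $\|\xi\|\le 1/(2n)$, and let $p\ne0$. Then $\{y\in E:\langle p,y-z\rangle\le0\}$ lies in an explicitly given ellipsoid of volume at most $e^{-1/(8(n+2))}\operatorname{vol}E$.*

*Proof* After an affine change of variables, $E=B$ and the half-space lies in $\{y_1\le\beta\}$, where $\beta=1/(2n)$. With $\mu=1/(n+2)$, the set lies in the ellipsoid
$$\|y\|^2+\mu(y_1+1)(y_1-\beta)\le1 .$$
Completing the square shows that the squared ratio of volumes is $\theta^n/(1+\mu)$, where
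$$\theta=1+\mu\beta+\frac{\mu^2(1-\beta)^2}{4(1+\mu)} .$$
The logarithm of this squared ratio is at most $n\mu\beta+n\mu^2/4-\mu+\mu^2/2=-\mu/4$. □

## 3 Gap functions and the local structure of generalized variational inequalities

For $\bar x\in S$ and a bounded skew map $K:M\to M$, consider the affine subspace
$$\Gamma:=\{(\bar x+Kv+l,\;v): v\in M,\ l\in L\}\subset H\times H. \tag{7}$$
The map $(x,w)\mapsto x+w$ is an affine bijection from $\Gamma$ onto $H$. Moreover, $(x,0)\in\Gamma$ if and only if $x\in A$.

**Theorem 1** *Let $\bar x\in\operatorname{ri}S$. The following are equivalent.*

(a) *The affine error bound* (6) *holds.*

(b) *There are a bounded skew map $K:M\to M$ and $\eta>0$ such that, whenever $\|x+w-\bar x\|\le\eta$,*
$$w\in\Phi(x)\iff (x,w)\in\Gamma. \tag{8}$$

*If* (6) *holds, $\bar x$ has depth $r$, and $\sigma:=\rho+\|\bar x\|$, then one can take*
$$\|K\|\le\frac\sigma\alpha,\qquad \eta=\frac{\alpha r}{\alpha+\sigma+r}. \tag{9}$$
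*If moreover $S=\{\bar x\}$, then*
$$\Phi^{-1}(w)=\{\bar x+Kw\}\quad\text{for all } \|w\|<\alpha. \tag{10}$$

*Proof* We translate so that $\bar x=0$. Then $A=L$ and $d(x,A)=\|P_Mx\|$, and the points $y$ occurring in $h_\rho$ satisfy $\|y\|\le\sigma$. Assume (a).

*Step 1.* Let $\Delta:=\{(y,v)\in G(\Phi):\|y\|\le\sigma\}$ and $g(x):=\sup_{(y,v)\in\Delta}\langle v,x-y\rangle$. Since $(0,0)\in\Delta$, monotonicity gives $\langle v,y\rangle\ge0$ on $\Delta$, and so $g(0)=0$. We claim that
$$g(x)\ge\alpha\|P_Mx\|\quad\text{for all } x\in H. \tag{11}$$
On $C$ this follows from (6). If $x\notin C$ and $\|x\|\le\sigma$, put $y_\lambda=(I+\lambda\Phi)^{-1}x$ for $\lambda>0$. Then $y_\lambda\in C$ and $\|y_\lambda\|\le\|x\|$, so $(y_\lambda,(x-y_\lambda)/\lambda)\in\Delta$. Hence $g(x)\ge d(x,C)^2/\lambda$ for every $\lambda>0$, that is, $g(x)=+\infty$. Thus (11) holds on $\sigma B$. It extends to $H$ because convexity gives $g(x)\ge g(tx)/t$ for $0<t\le1$.

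*Step 2.* Consider the convex set
$$Z:=\{(y,v):\ \langle x,w\rangle\ge\langle y,w\rangle+\langle x,v\rangle\ \text{ for all }(x,w)\in G(\Phi)\}.$$
We claim that for every $v\in M\cap\alpha B$ there is $y(v)\in\sigma B$ such that $(y(v),v)\in Z$ and
$$\langle y(v),v'\rangle+\langle y',v\rangle\le0\quad\text{for all }(y',v')\in Z. \tag{12}$$

Let $D\subset H\times\mathbb R_+$ be the closed convex hull of $\{(v',t):(y',v')\in\Delta,\ t\ge\langle v',y'\rangle\}$. If $(v,0)\notin D$, there are $x\in H$ and $\beta\ge0$ with
$$\langle v,x\rangle>\sup_{(v',t)\in D}\big(\langle v',x\rangle-\beta t\big).$$
Since $t\ge0$ on $D$, we may increase $\beta$, so we may assume that $\beta>0$. Then $\langle v,x/\beta\rangle>g(x/\beta)$, which contradicts (11). Therefore $(v,0)\in D$.

Consequently, for each $j$ there is a finite family $(y_{ji},v_{ji})\in\Delta$, with convex weights $\lambda_{ji}$, such that
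$$v^j:=\sum_i\lambda_{ji}v_{ji}\to v,\qquad \varepsilon_j:=\sum_i\lambda_{ji}\langle y_{ji},v_{ji}\rangle\to0 .$$
The points $y^j:=\sum_i\lambda_{ji}y_{ji}$ lie in $\sigma B$. Passing to a subsequence, they converge weakly to some $y(v)\in\sigma B$. Averaging the monotonicity inequality gives
$$\langle x,w\rangle+\varepsilon_j\ge\langle y^j,w\rangle+\langle x,v^j\rangle\quad\text{for all }(x,w)\in G(\Phi), \tag{13}$$
and in the limit $(y(v),v)\in Z$. If $(y',v')\in Z$, we apply its defining inequality at each $(y_{ji},v_{ji})$ and average. This gives $\varepsilon_j\ge\langle y',v^j\rangle+\langle y^j,v'\rangle$, and (12) follows in the limit.

*Step 3.* Put $k(v):=P_My(v)$. By (12),
$$b(v,v'):=\langle k(v),v'\rangle+\langle k(v'),v\rangle\le0\quad\text{for all } v,v'\in M\cap\alpha B .$$
The four numbers $b(\pm v,\pm v')$ have sum zero, so all of them vanish. Thus
$$\langle k(v),v'\rangle=-\langle k(v'),v\rangle .$$
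The right-hand side is linear in $v$, and $v'$ ranges over a ball of $M$. Hence $k$ is the restriction of a linear map $K:M\to M$. Taking $v'=v$ shows that $K$ is skew, and $\|y(v)\|\le\sigma$ gives $\|K\|\le\sigma/\alpha$.

*Step 4.* Every $(y,v)\in\Gamma$ satisfies $\langle y,v\rangle=0$. If also $(y,v)\in Z$, then $\langle x-y,w-v\rangle\ge0$ for all $(x,w)\in G(\Phi)$. By maximality,
$$Z\cap\Gamma\subset G(\Phi). \tag{14}$$
Monotonicity also gives $S\times\{0\}\subset Z$.

Let $v\in M$ and $l\in L$ satisfy
$$\|l\|+(\sigma+r)\|v\|/\alpha\le r. \tag{15}$$
We show that $(Kv+l,v)\in Z$. This is clear if $v=0$. Otherwise put $t=\|v\|/\alpha\in(0,1)$, $\hat v=v/t$ and $l'=(l-tP_Ly(\hat v))/(1-t)$. By (15), $\|l'\|\le r$, so $l'\in S$. Therefore
$$(Kv+l,v)=t\,(y(\hat v),\hat v)+(1-t)(l',0)\in Z .$$

Now let $\|z\|\le\eta$, with $\eta$ as in (9). The pair of $\Gamma$ with sum $z$ is given by $l=P_Lz$ and $v=(I+K)^{-1}P_Mz$. Both vectors have norm at most $\eta$, so (15) holds, and the pair belongs to $G(\Phi)$ by (14). Since $G(\Phi)$ contains only one pair with sum $z$, we obtain (8).

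If $S=\{0\}$, then $M=H$ and $y(v)=Kv$. By (14), $(Kv,v)\in G(\Phi)$ for all $v\in\alpha B$. Let $w\in\Phi(x)$ with $\|w\|<\alpha$, and let $e\in H$. For small $t>0$, monotonicity applied to $(x,w)$ and $(K(w+te),w+te)$ gives $\langle x-Kw,e\rangle\le0$. Hence $x=Kw$, which proves (10).

Conversely, assume (b), and choose $\alpha>0$ with $\alpha\|I+K\|\le\eta$. Given $x\in C$, let $v=\alpha P_Mx/\|P_Mx\|$, with $v=0$ if $P_Mx=0$, and put $y=Kv$. Then $\|y\|\le\eta$ and $v\in\Phi(y)$. Write $v=u+\nu$ with $u\in F(y)$ and $\nu\in N_C(y)$. We get
$$\langle u,x-y\rangle\ge\langle v,x-y\rangle=\langle v,x\rangle=\alpha\|P_Mx\| .$$
In the original coordinates, this is (6) with $\rho=\|\bar x\|+\eta$. □

*Remark 1* The set $Z$ is the zero sublevel set of the Fitzpatrick function [9] of $\Phi$. Global relatives of Theorem 1 are known: affine skew operators are characterized by the triviality of their enlargements or of their Fitzpatrick families [5, 7, 19]. Theorem 1 assumes only a first-order growth condition on a gap function, and its conclusion is local.

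## 4 Weak sharp solutions and error bounds

We now show that Definition 2 covers the hypotheses used in earlier work.

**Proposition 1** *The affine error bound holds in each of the following cases.*

(i) *$S$ is weak sharp.*

(ii) *The global error bound* (5) *holds and $C$ is bounded.*

(iii) *The global error bound* (5) *holds, $H$ is finite dimensional and $S$ is bounded.*

*Proof* (i) Let $x\in C\setminus S$, $s=P_Sx$ and $e=(x-s)/\|x-s\|$. Then $e\in T_C(s)\cap N_S(s)$. Applying (2) to $\alpha e$, we find $u\in F(s)$ with $\langle\alpha e-u,e\rangle\le0$, that is,
$$\langle u,x-s\rangle\ge\alpha\, d(x,S). \tag{16}$$
For $x\in S$ this inequality is trivial. Fix $\bar x\in S$ and put $\rho=\|\bar x\|+1$. If $x\in C\cap B[\bar x,1]$, then $\|s\|\le\rho$, so (6) holds at $x$. For general $x\in C$ and small $t>0$, put $x_t=\bar x+t(x-\bar x)$. Then
$$t\,h_\rho(x)\ge h_\rho(x_t)\ge\alpha\, d(x_t,A)=t\alpha\, d(x,A).$$

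(ii) Here $h=h_\rho$ for large $\rho$, and $d(x,S)\ge d(x,A)$.

(iii) Translate a point of $\operatorname{ri}S$ to the origin, and repeat Steps 1 and 2 in the proof of Theorem 1 with $\Delta=G(\Phi)$. Only the boundedness of $\{y^j\}$ needs a new argument. Otherwise, along a subsequence, $\|y^j\|\to\infty$ and $y^j/\|y^j\|\to d\neq0$. By (13), $\langle d,w\rangle\le0$ for all $(x,w)\in G(\Phi)$. Thus $\langle x-td,w\rangle\ge0$ for all such pairs and all $t>0$. By maximality $td\in S$, contradicting the boundedness of $S$.

The same argument, applied to the inequality defining $Z$, shows that $\{(y,v)\in Z:\|v\|\le\alpha\}$ is bounded. So the points $y(v)$ lie in some ball $\sigma B$, and Steps 3 and 4 apply unchanged. This gives statement (b) of Theorem 1, and hence (a). □

*Example 1* Let $C=B\subset\mathbb R^2$ and $F(a,b)=(-b,a)$. Then $S=\{0\}$ and $h(x)=\|x\|$, so (5) and (6) hold. The set $S$ is not weak sharp, because $\Phi(0)=\{0\}$. The sequence $x_k=(1/k,0)$ satisfies (3) and never enters $S$. Thus the iterates must be corrected in some way if weak sharpness is to be replaced by an error bound.

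*Example 2* Let $C$ be a polytope and $F(y)=Ny+q$ with $N$ skew. This includes all matrix games. The expression $\langle F(y),x-y\rangle$ is affine in $y$, so $h$ is a maximum of finitely many affine functions. Its zero set in $C$ is $S$, and Hoffman's lemma [11] gives (5), hence (6).

Recall that a monotone map $F$ is *paramonotone* if $u\in F(x)$, $u'\in F(x')$ and $\langle u-u',x-x'\rangle=0$ imply $u'\in F(x)$ and $u\in F(x')$. The next result describes exactly how (5) differs from weak sharpness when the solution is unique.

**Corollary 1** *Let $S=\{\bar x\}$, and assume that $C$ is bounded or $H$ is finite dimensional. Then* (5) *holds if and only if there is a bounded skew map $K$ such that $\Phi^{-1}(w)=\{\bar x+Kw\}$ for all $w$ near $0$. The set $S$ is weak sharp if and only if this holds with $K=0$. In particular, for paramonotone $F$, condition* (5) *is equivalent to weak sharpness.*

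*Proof* Proposition 1 and (10) give the representation. The last part of the proof of Theorem 1 gives the converse, since $h\ge h_\rho$. As $N_S(\bar x)=H$, condition (2) reads $\alpha B\subset\Phi(\bar x)$. Together with Proposition 1(i) and (10), this proves the second assertion.

Finally, let $F$ be paramonotone and assume (5). For small $v$, put $y=\bar x+Kv$. Write $v=u+\nu$ and $0=\bar u+\bar\nu$, where $u\in F(y)$, $\nu\in N_C(y)$, $\bar u\in F(\bar x)$ and $\bar\nu\in N_C(\bar x)$. Then
$$0=\langle v,y-\bar x\rangle=\langle u-\bar u,y-\bar x\rangle+\langle\nu,y-\bar x\rangle+\langle\bar\nu,\bar x-y\rangle .$$
All three terms are nonnegative, so they vanish. Hence $\bar u\in F(y)$ and $\bar\nu\in N_C(y)$. Therefore $y\in S$ and $Kv=0$. □

## 5 Finite convergence analysis

As in [1], a sequence *converges finitely* if all its terms from some index on belong to $S$. All algorithms below use exact real arithmetic.

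### 5.1 Arbitrary algorithms

**Theorem 2** *Assume the affine error bound, and let $\{(x_k,w_k)\}$ satisfy* (3). *Suppose that one of the following holds:*

(i) *$S=\{\bar x\}$;*

(ii) *$x_k$ converges strongly to a point $\bar x\in\operatorname{ri}S$.*

*Let $K$ be the skew map given by Theorem 1. Then, for all sufficiently large $k$, we have $(x_k,w_k)\in\Gamma$ and*
$$x_k-Kw_k\in S .$$
*For these $k$, $x_k\in S$ if and only if $Kw_k=0$.*

*Proof* In case (i), (10) gives $x_k=\bar x+Kw_k$ for large $k$. Thus $x_k\to\bar x$, and (i) is a special case of (ii). In case (ii), (8) gives $(x_k,w_k)\in\Gamma$ for large $k$. Hence $w_k\in M$ and $x_k-Kw_k\in A$. These points tend to $\bar x\in\operatorname{ri}S$, so they eventually lie in $S$. The last assertion follows because $Kw_k\in M$ and $M\cap L=\{0\}$. □

*Remark 2* If $S$ is weak sharp, then $K=0$. Indeed, let $v\in M$ be small and $x=\bar x+Kv$. Monotonicity and (16) give $\|v\|\,d(x,S)\ge\alpha\, d(x,S)$, so $x\in S$ and $Kv=0$. Under (i) or (ii), the conclusion of [1, Theorem 2] is therefore the case $K=0$ of Theorem 2.

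The map $K$ is not known in advance. In finite dimensions it can be eliminated by the type of extrapolation used in Anderson's method [3]. For $1\le m\le k$, define the affine set, possibly empty,
$$X_{m,k}:=\Big\{\sum_{i=m}^k\gamma_ix_i:\ \sum_{i=m}^k\gamma_i=1,\ \ \sum_{i=m}^k\gamma_iw_i=0\Big\}.$$
Let $m(k)$ be the largest $m\le k$ with $d(x_k,X_{m,k})\le1/m$, and put
$$\hat x_k:=P_{X_{m(k),k}}(x_k). \tag{17}$$
If there is no such $m$, put $\hat x_k=x_k$. This rule uses only linear algebra. It needs no constants of the problem and no further evaluations of $F$.

**Theorem 3** *Under the hypotheses of Theorem 2, let $H$ be finite dimensional. Then $\hat x_k\in S$ for all sufficiently large $k$.*

*Proof* In both cases $(x_k,w_k)\to(\bar x,0)$. Fix $m$. The affine hulls of $\{(x_i,w_i):m\le i\le k\}$ increase with $k$, so they are eventually constant. The final one is closed and contains the tail of the sequence, so it contains $(\bar x,0)$. Thus $\bar x\in X_{m,k}$ for large $k$, and
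$$d(x_k,X_{m,k})\le\|x_k-\bar x\|\to0 .$$
It follows that $m(k)$ is defined for large $k$ and tends to infinity. In particular, $\hat x_k\to\bar x$.

By Theorem 2, for large $k$ all the pairs used in $X_{m(k),k}$ lie in the affine subspace $\Gamma$. Hence $(\hat x_k,0)\in\Gamma$, that is, $\hat x_k\in A$. Since $\bar x\in\operatorname{ri}S$, the result follows. □

*Remark 3* If $S$ is closed and convex, Theorems 2 and 3 remain valid when $F$ is merely monotone, as in [1]. Every monotone operator has a maximally monotone extension whose domain lies in the closed convex hull of the original domain [6, Chap. II]. Let $\tilde\Phi$ be such an extension of $\Phi$. Then $\tilde\Phi=\tilde\Phi+N_C$, so it defines a GVIP on $C$ with solution set $\tilde S\supset S$. Its restricted gap function is at least $h_\rho$ and is nonpositive on $\tilde S$, so (6) gives $\tilde S\subset A$. Thus $A$ is unchanged and Theorem 1 applies to $\tilde\Phi$. The proofs above then show that the corrected points lie in $A$ and tend to $\bar x\in\operatorname{ri}S$.

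The rule (17) can fail when the limit is a relative boundary point of $S$.

*Example 3* Let $C=[0,1]\times[-1,1]$ and $F(a,b)=(-b,a)$. Then $S=\{0\}\times[-1,0]$, and (6) holds by Example 2. The pairs $x_k=(0,1/k-1/k^2)$ and $w_k=(-1/k,0)$ satisfy (3). For $k\ge2$ we have $m(k)=k-1$ and $\hat x_k=(0,1/(k(k-1)))\notin S$.

### 5.2 Arbitrary solution sets

Let $H=\mathbb R^n$, with standard basis $e_1,\dots,e_n$. We now remove the assumption on the limit by steering the iterates into the relative interior of $S$.

We access the problem through an *inexact resolvent oracle*. Given $z$ and $\tau>0$, it returns some pair $(x,w)\in G(\Phi)$ with $\|x+w-z\|\le\tau$. Since $I-J$ is nonexpansive, such a pair satisfies $\|w-(z-Jz)\|\le\tau$. The only other input is a number $R>d(0,S)$.

Steps 1 and 2 of the following procedure are the classical shallow cut rounding scheme [10, Sect. 4.6], with the cuts supplied by resolvents as in [18]. Theorem 1 is what makes Step 3 exact.

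**Procedure $\mathcal P(\varepsilon)$**, for $0<\varepsilon\le R/2$. Use the oracle with $\tau=\varepsilon/(4n)$, and start with $E=RB$.

1. Write $E=c+QB$ and examine the $2n$ points $z=c\pm Qe_i/(2n)$. If $\|z\|>R$, set $p=z$. Otherwise call the oracle at $z$, and set $p=w$ if $\|w\|>2\varepsilon$. As soon as some point $z$ yields a vector $p$, go to Step 2. If none does, go to Step 3.
2. Replace $E$ by the ellipsoid of Lemma 1. If more than $8n(n+2)\log(R/\varepsilon)$ replacements have been made, return $0$. Otherwise go to Step 1.
3. Call the oracle at $z_0=c$ and at $z_i=c+\varepsilon e_i$ for $1\le i\le n$, obtaining pairs $(x_i,w_i)$. Put
$$X=\Big\{\sum_{i=0}^n\gamma_ix_i:\ \sum_{i=0}^n\gamma_i=1,\ \sum_{i=0}^n\gamma_iw_i=0\Big\}.$$
Return $P_X(c)$, or $0$ if $X$ is empty.

The procedure makes $O(n^3\log(R/\varepsilon))$ oracle calls. Our algorithm generates the outputs $y_j$ of $\mathcal P(\varepsilon_j)$, where $\varepsilon_j=2^{-2^j}R$ and $j=0,1,2,\dots$

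Since $\operatorname{ri}S$ is dense in $S$, there is a point $s_0\in S$ of some depth $r$ with $\|s_0\|+r\le R$. We fix such a pair for the analysis. The algorithm does not know $r$, $\alpha$ or $\rho$.

**Theorem 4** *Let $H=\mathbb R^n$, assume the affine error bound* (6), *and put $\kappa:=1+(\rho+3R)/\alpha$.*

(a) *For any admissible answers of the oracle, $y_j\in\operatorname{ri}S$ for all sufficiently large $j$.*

(b) *Suppose in addition that $h_\rho(x)\ge\alpha\, d(x,S)$ for all $x\in C\cap 3RB$, as is the case if* (5) *holds and $C\subset\rho B$. Then the conclusion of* (a) *holds from an index that is reached within*
$$O\big(n^3\log(2n\kappa R/r)\big)$$
*oracle calls, with an absolute implied constant.*

*Proof* Put $r_1:=r/(4n^{3/2})$ and
$$\omega(t):=\sup\{d(z,S):\|z\|\le R,\ \|z-Jz\|\le t\}.$$
The function $\omega$ is nondecreasing. By compactness and the continuity of $J$, we have $\omega(t)\to0$ as $t\downarrow0$. We prove that $\mathcal P(\varepsilon)$ returns a point of $\operatorname{ri}S$ whenever
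$$\omega(3\varepsilon)+2\varepsilon\le r_1/\kappa. \tag{18}$$
Write $\delta:=\omega(3\varepsilon)$. Note that (18) implies $\delta\le r_1\le R$ and $\varepsilon\le r$.

*The procedure reaches Step 3.* We claim that every cut keeps the set $W:=(S+\varepsilon B)\cap RB$. This is clear when $\|z\|>R$ and $p=z$. If $p=w$ with $\|w\|>2\varepsilon$, let $s\in S$ and $\|e\|\le\varepsilon$. Then
$$\langle w,s+e-z\rangle=\langle w,s-x\rangle+\langle w,e\rangle+\langle w,x+w-z\rangle-\|w\|^2\le\|w\|(\varepsilon+\tau-\|w\|)<0 .$$
So we always have $E\supset W\supset B[s_0,\varepsilon]$. By Lemma 1, at most $8n(n+2)\log(R/\varepsilon)$ replacements can occur.

*The final center is close to a point of depth $r_1$.* On entering Step 3, each of the $2n$ test points satisfies $\|z\|\le R$ and $\|z-Jz\|\le3\varepsilon$. Hence it lies within distance $\delta$ of $S$. The convex hull of these points contains $c+QB/(2n^{3/2})$.

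If $l\in L$ and $\|l\|\le r$, then $s_0\pm l\in W\subset E$. Since $QB$ is convex and symmetric, it follows that $l\in QB$. The convexity of $d(\cdot,S)$ now gives
$$d(c+l,S)\le\delta\quad\text{for all } l\in L \text{ with } \|l\|\le2r_1 .$$
Let $a:=P_Ac$. Then $\|c-a\|\le\delta$. Since $P_A$ is nonexpansive and fixes $S$, we also have $d(a+l,S)\le\delta$ for the same vectors $l$. Consequently, for every unit vector $e\in L$,
$$\sup_{s\in S}\langle e,s-a\rangle\ge2r_1-\delta\ge r_1 .$$
By separation within $A$, we conclude that $A\cap B[a,r_1]\subset S$. Moreover $\|c\|\le R$, because $c$ is the midpoint of two test points. Thus $\|a\|\le2R$.

*Step 3 is exact.* Apply Theorem 1 at $a$ with depth $r_1$. By (9), the equivalence (8) holds with $\eta=r_1/\kappa$. The points $z_i':=x_i+w_i$ satisfy
$$\|z_i'-a\|\le\delta+\varepsilon+\tau\le\eta ,$$
so all the pairs $(x_i,w_i)$ lie in $\Gamma$.

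The matrix with columns $z_i'-z_0'$ differs from $\varepsilon I$ by at most $2\tau\sqrt n<\varepsilon$ in operator norm, so it is invertible. Hence the points $z_i'$ affinely span $\mathbb R^n$, and the pairs $(x_i,w_i)$ affinely span $\Gamma$. It follows that $X=\{x:(x,0)\in\Gamma\}=A$. The output is therefore $a\in\operatorname{ri}S$. Since (18) holds for all small $\varepsilon$, this proves (a).

For (b), let $\|z\|\le R$, $x=Jz$ and $w=z-x$. Then $x\in C$ and $\|x\|\le\|s_0\|+\|z-s_0\|\le3R$. By monotonicity,
$$\alpha\, d(x,S)\le h_\rho(x)\le\sup_{\|y\|\le\rho}\langle w,x-y\rangle\le(3R+\rho)\|w\| .$$
Hence $d(z,S)\le\kappa\|w\|$, and so $\omega(t)\le\kappa t$. Thus (18) holds for all
$$\varepsilon\le\varepsilon_*:=\frac{r}{20\,n^{3/2}\kappa^2}.$$
The run $\mathcal P(\varepsilon_j)$ costs $O(n^32^j)$ calls, and the first $j$ with $\varepsilon_j\le\varepsilon_*$ satisfies $2^j\le2\log_2(R/\varepsilon_*)$. Summing these costs gives (b). □

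*Remark 4* Step 3 also recovers the affine hull of $S$ exactly. If exact resolvents are available, the test $Jy_j=y_j$ serves as a stopping rule.

*Remark 5* If $F$ is single-valued and Lipschitz on $C$, no implicit step is needed. Scale $F$ so that its Lipschitz constant is at most $1/2$, and iterate the contraction $\xi_{i+1}=P_C(z-F(\xi_i))$. The vector
$$w=z-\xi_{i+1}+F(\xi_{i+1})-F(\xi_i)$$
belongs to $\Phi(\xi_{i+1})$, and $\|\xi_{i+1}+w-z\|$ tends to zero geometrically. Thus Theorem 4 gives an exact solution after finitely many evaluations of $F$ and $P_C$.

### 5.3 Necessity of linear growth and of finite dimension

A *deterministic resolvent method* chooses $z_1\in H$, and then chooses each $z_{k+1}$ as a function of $Jz_1,\dots,Jz_k$. Any candidate solution that it outputs may be counted among the points $z_k$. The next two results use the resisting oracle technique; compare [15].

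**Proposition 2** *Let $\varphi:[0,1]\to\mathbb R_+$ satisfy $\varphi(0)=0$, and suppose that $\varphi(t)/t$ is bounded on $(0,1]$ and tends to $0$ as $t\downarrow0$. For every deterministic resolvent method on $\mathbb R$, there is a maximally monotone GVIP on $C=[0,1]$ with $S=\{\bar x\}$ such that*
$$h(x)\ge\varphi(|x-\bar x|)\quad\text{for all } x\in C,$$
*and $z_k\ne\bar x$ for every $k$.*

*Proof* Consider intervals $I_j=[a_j,b_j]$ of lengths $\delta_j>0$, with $I_0=C$, $I_{j+1}\subset\operatorname{int}I_j$ and $\delta_{j+1}\le\delta_j/2$. Let $\bar x$ be their common point. The numbers
$$\beta_j:=\delta_j+2\sup\{\varphi(t)/t:0<t\le\min(1,2\delta_j)\}$$
decrease to zero. Let $f$ be a convex function with slopes $-\beta_j$ and $\beta_j$ on the left and right components of $I_j\setminus I_{j+1}$, and with slopes $\mp\beta_0$ outside $C$. Put $F=\partial f$. Then $\Phi$ is maximally monotone and $S=\{\bar x\}$.

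Let $x\in C$ and $t=|x-\bar x|>0$. The midpoint $y$ of $x$ and $\bar x$ lies in some $I_j\setminus I_{j+1}$, and then $t\le2\delta_j$. Using $y$ in (4) gives $h(x)\ge\beta_jt/2\ge\varphi(t)$. Also $h(\bar x)=0$.

If $z\notin[a_j-\beta_j,b_j+\beta_j]$, then $z\ne\bar x$, and $Jz$ is determined by $I_0,\dots,I_j$. We may therefore choose the intervals inductively. Once $z_k$ is determined, take $I_k$ to be a sufficiently short interval around a point of $\operatorname{int}I_{k-1}$ other than $z_k$, so that $z_k\notin[a_k-\beta_k,b_k+\beta_k]$. This fixes $Jz_k$, and hence $z_{k+1}$. □

In particular, the exponent $1$ in (5) cannot be replaced by any larger exponent, even in dimension one.

**Proposition 3** *For every deterministic resolvent method on $H$, there is a maximally monotone GVIP with a unique solution $\bar x\in B$, satisfying* (6) *with $\alpha=1$ and $\rho=2$, such that $z_k\ne\bar x$ for every integer $k\le\dim H$. If $H$ is infinite dimensional, the method never finds the solution.*

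*Proof* Take $C=H$ and $F^{-1}(w)=\bar x+Kw$, where $K$ is skew, $\|K\|\le1$ and $\|\bar x\|\le1$. Such a problem is maximally monotone. Using the pairs $(\bar x+Kv,v)$ with $\|v\|=1$ in (4) gives (6). The answer to a query $z$ is equivalent to the vector
$$w=z-Jz=(I+K)^{-1}(z-\bar x),$$
and $z\mapsto w$ is an affine bijection that sends $\bar x$ to $0$.

We maintain a pair $(\bar x,K)$ that is consistent with the answers $w_1,\dots,w_k$ and satisfies $\bar x\notin Y:=\operatorname{aff}\{z_1,\dots,z_k\}$. We start with $K=0$ and a point $\bar x\ne z_1$ with $\|\bar x\|\le1/2$.

Let $k<\dim H$ and $Y':=\operatorname{aff}(Y\cup\{z_{k+1}\})$. If $\bar x\notin Y'$, no change is needed. Otherwise
$$Y'=\operatorname{aff}(Y\cup\{\bar x\})=\bar x+(I+K)V,\qquad V:=\operatorname{span}\{w_1,\dots,w_k\}.$$
Since $0\notin\operatorname{aff}\{w_1,\dots,w_k\}$, there is $p$ with $\langle p,w_i\rangle=1$ for all $i\le k$. Choose a nonzero $b\in V^\perp$, and replace $(\bar x,K)$ by $(\bar x-b,K')$, where
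$$K'w:=Kw+\langle p,w\rangle b-\langle b,w\rangle p .$$
The map $K'$ is skew, and $\bar x-b+K'w_i=\bar x+Kw_i$. So the previous answers are unchanged. Furthermore, $b\notin(I+K)V$, because $\langle(I+K)d,d\rangle=\|d\|^2$ for $d\in V$. Hence $\bar x-b\notin Y'$, as required.

We choose $b$ so small that both $\bar x$ and $K$ change by at most $2^{-k-1}$ in norm. Then the bounds $\|\bar x\|\le1$ and $\|K\|\le1$ persist. In infinite dimensions the pairs converge in norm. The limit pair is consistent with all the answers, and each answer $w_k$ is nonzero. □

*Remark 6* By Theorem 4(b) and Proposition 3, when the other parameters are fixed, the number of resolvent evaluations that a deterministic method needs for an exact solution in $\mathbb R^n$ lies between $n$ and $O(n^3\log n)$. We do not determine the optimal order.
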